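# PAC Time-Optimal Control of Finite Systems with a Known Slow Backup: The Optimal Sample Exponent in Arbitrary Geometry

Claude

*Autonomous unpublished manuscript*

***Abstract*—How much of an unknown system must be sampled before it can be driven safely to a target in nearly minimum time? We study finite deterministic systems with a simulator and a known reversible backup controller that is at most a constant factor slower than the unknown actions. No smoothness or obstacle shape is assumed. For $N$ safe states, a horizon $T\le N$ and fixed $\epsilon>0$, all optimal reaching times up to $T$ can be estimated within $\epsilon T$, with high probability, by probing $N^{1+o(1)}/T$ states. If the backup reaches $O(r^d)$ states in $r$ steps, where $d\ge2$, then $T^{d-1+o(1)}$ probes yield a safe controller from a given start that is within $\epsilon T$ of optimal. Both exponents are optimal (the second for integer $d$), whereas deterministic learners need $\Omega(N)$ and $\Omega(T^d)$ probes. The proof rests on a new theorem about estimating heavy chains in partial orders of polynomial size. The bounds are asymptotic and concern samples, not computation.**

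## I. Introduction

A guarantee of fast arrival is of limited use if obtaining it requires a survey of the entire state space. Liu et al. [1] formulated safe, probably approximately correct (PAC) time-optimal control and approached it through a general reinforcement learning (RL) algorithm [2]. Their sample bound is polynomial in the covering number of the state space. This leaves two questions: how many samples does time-optimality really require, and what does a probabilistic guarantee save over a deterministic one?

Consider their example of a rescue robot. Suppose the robot has a map of the safe region and can crawl through it slowly, but does not know where its faster maneuvers work. A fast route of duration $T$ could lie anywhere in an area of order $T^2$, and testing one location says nothing about its neighbors. It seems that the whole area must be tested.

We prove that $T^{1+o(1)}$ tests suffice on a planar grid, whatever the obstacles. This is almost as few as are needed to read the route itself. For finite deterministic systems with a simulator and a backup controller of bounded slowdown (Section IV-B), the contributions are as follows.

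1) For every geometry, optimal reaching times up to $T\le N$ can be estimated within $\epsilon T$ from $N^{1+o(1)}/T$ probed states (Theorem 2).
2) Under volume growth $O(r^d)$ with $d\ge2$, a safe PAC time-optimal controller for a given start can be learned from $T^{d-1+o(1)}$ probes (Theorem 3).
3) These exponents are optimal (the second for integer $d$), and a deterministic guarantee can cost a further factor $T^{1-o(1)}$ (Theorem 4).

Section II reviews earlier work, and Section III collects tools. Section IV states the problem. Section V presents the algorithm and its analysis. Section VI gives lower bounds and case studies, and Section VII concludes.

## II. Related Works

General guarantees for goal-directed RL scale at least linearly with the number of states or with a covering number [1]–[4]. They need no backup controller, and [1], [2] allow continuous states. Multilevel fast marching [5] avoids much of a fine grid when coarse solutions locate the optimal trajectories. Here there need not be an informative coarse model.

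The closest techniques come from string algorithms. Hierarchical sampling gives polylogarithmic approximations of edit distance [6] and additive approximations of the longest increasing subsequence [7]. Mao and Rubinstein [8] approximate paths in the $n\times n$ alignment grid in time $n^2/2^{\log^{\Omega(1)}n}$. They use the fact that a grid path is nearly straight at most scales and can be straightened cheaply. A recent preprint [9] gives an almost-linear approximation scheme for edit distance. To our knowledge, the plan of refining tables in stages, predicting routes from old tables and testing them on samples of new ones is already present in [9], and we claim no novelty for it.

Among arbitrary obstacles, straightening is unavailable, since nearby routes may be separated by a wall. Our proof replaces it with two steps. First, we build an estimator that recovers only a polylogarithmic fraction of the optimum but works in any partial order of polynomial size. Second, we apply it at several scales inside itself and show that almost the whole optimum is then recovered.

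We also borrow entropy regularization of marginals [11], the telescoping of local growth rates [12], and random priorities [13]. Table I summarizes the comparison.

| Methods | Arbitrary obstacles | Sublinear in the number of states | Structure required |
|---|---|---|---|
| General RL [1]–[4] | ✓ | | finite states or regular values |
| Alignment algorithms [8], [9] | | ✓ | alignment grid |
| This paper | ✓ | ✓ | known slow backup |

TABLE I: Comparison with earlier methods.

## III. Preliminaries

### A. Chains with Hidden Weights

A *chain instance* consists of a known finite partial order $P$, a known finite metric space $(V,\varrho)$ of *sites*, and a known site for each element of $P$. The weights $w:P\to[0,1]$ are hidden. Querying a site reveals the weights of its elements. Let $\mathrm{OPT}$ be the largest weight of a chain.

We write $[x,y]$ and $(x,y]$ for order intervals. Logarithms are natural unless a base is shown, and $\sigma_T=\exp\sqrt{\log T}$.

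**Definition 1** (Timed chain). *A timed chain with horizon $T$ and distortion $\kappa$ is a strictly increasing family $(c_t)_{t\in Z}$ in $P$, with $Z\subseteq\{1,\dots,T\}$, such that for all $t,t'\in Z$,*

$$|t-t'|/\kappa-\sigma_T\le\varrho(\mathrm{site}\,c_t,\mathrm{site}\,c_{t'})\le\kappa|t-t'|+\sigma_T.\tag{1}$$

### B. Standard Tools

Besides the inequalities of Bernstein and Azuma, we use two facts.

**Fact 1** ([14]). *For $\Delta>0$, every $n$-point metric space has a random partition into sets of diameter at most $\Delta$ that splits any fixed set of diameter $r\le\Delta/8$ with probability at most $16(r/\Delta)\log n$.*

For a nonnegative vector $\varphi$ and a finite set $E$ of its coordinates, put $\varphi(E)=\sum_{e\in E}\varphi(e)$ and

$$\Psi_E(\varphi)=\sum_{e\in E}\big(\varphi(e)\log\varphi(e)-\varphi(e)\big).$$

The Pythagorean inequality for entropy projections [15], followed by the log-sum inequality, gives the next fact.

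**Fact 2.** *Suppose $\varphi$ minimizes $\Psi_E$ over a convex set containing $\varphi'$. Let $E_j\subseteq E$ be disjoint sets with $\varphi'(E_j)>0$, and let $u_j=\log(\varphi'(E_j)/\varphi(E_j))$. Then*

$$\Psi_E(\varphi')-\Psi_E(\varphi)\ge\sum_j\varphi'(E_j)\,(u_j-1+e^{-u_j}).$$

## IV. Problem Formulation

### A. Motivating Example

Let the safe states be any connected set of grid cells. The robot can crawl to an adjacent safe cell. Its other actions carry it along at most $\kappa$ safe cells or end in an unsafe state. Their effects are unknown and may vary arbitrarily from cell to cell.

### B. Assumptions

The state set $S$ and action set $A$ are finite, and the dynamics $f:S\times A\to S$ are unknown. The nonempty sets $S_{target}\subseteq S_{safe}\subseteq S$ are known. A *probe* of $s$ obtains $f(s,a)$ for every $a\in A$ from a simulator, and so costs $|A|$ samples. We make two further assumptions.

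1) **Backup.** A connected undirected graph on $S_{safe}$ is known, together with an action that traverses each edge in each direction. Its graph distance is $\varrho$.
2) **Bounded slowdown.** If $s$ and $f(s,a)$ are safe, then $\varrho(s,f(s,a))\le\kappa$, for a known constant $\kappa\ge3$.

The system has *growth $d$* if every $\varrho$-ball of radius $r\ge1$ has at most $(\kappa r)^d$ states. Growth is assumed only where stated.

### C. Problem Statement

**Definition 2** (Reaching time). *Let $\tau(s,s')$ be the least number of steps from $s$ to $s'$ through safe states, and let $t^*(s)=\min_{s'\in S_{target}}\tau(s,s')$. Let $t^\pi(s)$ be the reaching time of a controller $\pi$, which may use its history.*

The next definition follows [1, Definition 3].

**Definition 3** (Safe and PAC time-optimal reaching). *Given $\epsilon,\delta\in(0,1)$, a horizon $T$ and a set $S_{init}\subseteq S_{safe}$ on which $t^*\le T$, learn a controller that never leaves $S_{safe}$ and satisfies*

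$$\forall s_0\in S_{init},\qquad\Pr[t^\pi(s_0)-t^*(s_0)\le\epsilon T]\ge1-\delta.\tag{2}$$

## V. Staged Chain Estimation

Sections V-A to V-E treat chain instances with $|P|,|V|\le T^C$. Fix $C,\kappa\ge1$ and a small constant $\gamma>0$, and let $T$ be sufficiently large. The constants in $O(\gamma)$ and $O(\sqrt\gamma)$ are absolute. Other implicit constants may depend on $C,\kappa,\gamma$. Set

$$\Lambda=\lceil\log T\rceil,\quad m=\Lambda^{\lceil30/\gamma\rceil},\quad p=\Lambda^{30}/m,\quad\beta=\lceil C/\gamma\rceil,\quad L_h=m^{h+\lceil\gamma\log_mT\rceil}.$$

The depth $D$ is an integer between $(1-3\gamma)\log_mT$ and $(1-2\gamma)\log_mT$. The number of stages is $K=\lceil\sqrt\gamma D\rceil$. Adjoin a least element $\bot$ to $P$. Note that $p\le m^{-1+\gamma}$ and $|P|,|V|\le m^{2CD}$.

### A. Items, Routes and Menus

For $h=0,\dots,D$, draw independent partitions of $V$ from Fact 1 with $\Delta=\Lambda^3L_h$. The *level-$h$ clusters* are the cells of the common refinement of partitions $h,\dots,D$. *Mark* every cluster of every level independently with probability $p$. Also draw a uniformly random priority order on $P$.

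A *level-$h$ item* is a triple $e=(x,y,Q)$ with $x<y$ and $Q$ a level-$h$ cluster. It is marked if $Q$ is. Its value $\mathrm{val}(e)$ is the largest weight of a chain in $(x,y]$ with sites in $Q$.

Items $(x_i,y_i,Q_i)$ of one lower level form a *sequence in $e$* if $Q_i\subseteq Q$ and

$$x\le x_1<y_1\le x_2<y_2\le\dots\le y.$$

Their values sum to at most $\mathrm{val}(e)$. A *route* of $e$ is a sequence of at most $m$ items of level $h-1$, with at most $\Lambda^4$ items in any one cluster. A *flow* is a convex combination of indicator vectors of routes.

The *$\ell$-menu* of $e$ consists of the level-$(h-\ell)$ items $(x',y',Q')$ such that

- $x'$ and $y'$ are among the first $m^{(\beta+1)\ell}$ elements of $[x,y]$ in priority order, and
- $Q'\subseteq Q$ and $|Q'|\ge m^{-\beta\ell}|Q|$.

It has at most $m^{5\beta\ell}$ members.

### B. Representing a Timed Chain

This subsection is used only in the analysis. Fix a timed chain of weight $W$. Extend $c_t$ to all integers by repeating the preceding element, starting from $\bot$.

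Build a random forest whose level-$h$ *nodes* are intervals of $L_h$ integers. The roots are those intervals of a uniformly shifted partition of $\mathbb Z$ into intervals of length $L_D$ that lie in $\{1,\dots,T\}$. A node $J$ of level $h\ge1$ has $m-3$ consecutive children. The first child starts at $\min J+L_{h-1}+\xi$, where the phase $\xi$ is independent and uniform in $\{0,\dots,L_{h-1}-1\}$. Thus the children avoid the first and last $L_{h-1}$ indices of $J$, which we call its two *windows*.

An index $t\in Z$ *survives* if

- it lies in a level-0 node, outside that node's windows, and
- for each node $J\ni t$, the sites of the elements indexed by $J\cap Z$ lie in a single cluster $Q(J)$ of the same level as $J$.

A node is *live* if it contains a surviving index. We identify a live node $J$ with the item $(x,y,Q(J))$. Here $x$ and $y$ are the elements of first priority in the order intervals spanned by the chain over the left and right windows of $J$.

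The live descendants of $J$ at any one level form a sequence in $J$. By (1), at most $2\kappa\Lambda^3+2\le\Lambda^4$ live children share a cluster, so the live children form a route. A live node is *$\ell$-listed* if it belongs to the $\ell$-menu of its ancestor $\ell$ levels above. Write $J_h(t)$ for the level-$h$ node containing $t$.

**Lemma 1** (Representation).

*(a) Each $t\in Z$ with $L_D\le t\le T-L_D$ survives with probability $1-o(1)$.*

*(b) Let $\ell$ divide $D$. The expected number of pairs $(t,h)$ with $t$ surviving, $h\in\{0,\ell,\dots,D-\ell\}$ and $J_h(t)$ not $\ell$-listed is $O(\gamma)TD/\ell$.*

*(c) The expected number of surviving $t$ for which more than $34\gamma D$ of the nodes $J_h(t)$, $h<D$, are not 1-listed is at most $Te^{-\Omega(D)}$.*

*Proof.* (a) At each level, $t$ is within $2L_{h-1}$ of an end of its node with probability $O(1/m)$. By (1) and Fact 1, the sites of that node are split with probability $O(\Lambda^{-2})$. Sum over the levels.

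(b) For nonempty order intervals $I'\subseteq I$, the first element of $I'$ in priority order is among the first $m|I|/|I'|$ elements of $I$, except with probability $e^{1-m}$. There are at most $|P|^4$ such pairs, so we may assume that this holds for all of them.

Let $\nu_h(t)=\log_m|[c_{t-L_h},c_{t+L_h}]|$. This is nondecreasing in $h$ and lies in $[0,2CD]$. Define

$$U_{h,\ell}=\{1\le t\le T:\ \nu_{h+\ell}(t)-\nu_{h-2}(t)>\beta\ell\}.$$

The *anchors* of a level-$h$ node $J$ are $\min J+L_{h-2}$ and $\max J-L_{h-2}$. The window containing an anchor $t$ spans at least $m^{\nu_{h-2}(t)}$ elements of $P$. The ancestor $\ell$ levels above spans at most $m^{\nu_{h+\ell}(t)}$. Hence a live $J$ is $\ell$-listed unless an anchor lies in $U_{h,\ell}$, or its cluster is smaller than the ancestor's by a factor exceeding $m^{\beta\ell}$.

For each surviving $t$, the second event occurs for at most $2\gamma D/\ell$ of the levels in question. Telescoping also gives $\sum_h|U_{h,\ell}|\le6\gamma TD/\ell$ over those levels. A fixed index is an anchor at level $h$ with probability at most $2/L_h$, and a node has $L_h$ indices. This proves (b).

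(c) Descend from a uniform root through uniform children $J_D\supset\dots\supset J_0$, revealing phases along the way. For $3\le h<D$, let $X_h$ indicate that an anchor of $J_h$ lies in $U_{h,1}$, and let $Y_h$ indicate that $J_{h-3}$ meets $U_{h,1}$.

Condition on the descent down to $J_{h+1}$, and let $u$ be the density of $U_{h,1}$ in $J_{h+1}$. The node $J_h$ is uniform over $(m-3)L_h$ positions, so $\mathbb EX_h\le3u$. The descendants four levels down cover at least a fraction $1-12/m$ of $J_{h+1}$, so $\mathbb EY_h\ge u-12/m$. Apply Azuma's inequality to $X_h-3Y_h$ in each residue class of $h$ modulo 4. Except with probability $e^{-\Omega(D)}$,

$$\sum_hX_h\le3\sum_hY_h+\gamma D.$$

Fix $t\in J_0$. If $Y_h=1$, then $t$ is within $L_{h-3}$ of $U_{h,1}$, so $\nu_{h+2}(t)-\nu_{h-3}(t)>\beta$. Therefore $\sum_hY_h\le10\gamma D$. Adding the three lowest levels and at most $2\gamma D$ levels with small clusters gives at most $34\gamma D$. Given the forest, all leaves are equally likely, and (c) follows. □

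Although the partial order is arbitrary, most of the chain is thus described by choices from short menus.

### C. Tables and Prediction

Each item $e$ has a table $F_1(e)\le\dots\le F_K(e)$ of intended lower bounds on its value. Put $F_k=0$ for $k\le0$, and $\Delta_k=F_k-F_{k-1}$. Every level-$h$ entry is capped at $L_h$ and rounded down to a multiple of $1/T$.

At level 0, the entry for $k\ge1$ is $\mathrm{val}(e)$, capped and rounded. It is obtained by querying the whole cluster. At higher levels, the entry is the maximum of $F_{k-1}(e)$ and the proposals below.

**Rule 1.** For every route $z$, propose

$$\sum_{e'\in z}\big(F_{k-1}(e')+\mathbf 1[e'\text{ is marked}]\,\Delta_k(e')\big).$$

**Rule 2.** Let $E$ be the 1-menu of $e$. For $j\ge0$, put $\eta_j=(1+\gamma)^j/T$ and define the bin

$$E_{k,j}=\{e'\in E:\eta_j\le\Delta_k(e')<\eta_{j+1}\}.$$

Only $O(\Lambda)$ values of $j$ are needed. A *guess* specifies, for every $i<k$, a multiple $g_i\in[0,T]$ of $1/T$ and integers $n_{i,j}\in[0,m]$. Consider the flows with $\langle\varphi,F_i\rangle=g_i$ and $\varphi(E_{i,j})=n_{i,j}$ for all $0\le i<k$ and all $j$. If there are any, choose one that minimizes $\Psi_E$, breaking ties by a fixed rule. For every such guess, propose

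$$\langle\varphi,F_{k-1}\rangle+\sum_j\eta_j\big(\widehat\varphi(E_{k,j})-\Lambda^{-10}m\big)_+,$$

where $\widehat\varphi(E')$ is $1/p$ times the $\varphi$-mass of the marked items of $E'$.

Both rules read stage $k$ only on marked subclusters. On the others they read stages below $k$. The algorithm outputs the largest sum of $F_K$ over level-$D$ items $(x_i,y_i,Q_i)$ with $y_i\le x_{i+1}$. If $F_k\le\mathrm{val}$ everywhere, this output is at most $\mathrm{OPT}$.

**Lemma 2** (One level). *There is a constant $b=b(C,\gamma)$ such that the following holds with probability $1-o(1)$. Rules 1 and 2 preserve $F_k\le\mathrm{val}$. Moreover, every live node $J$ of positive level satisfies, for $1\le k\le K$,*

$$F_k(J)\ge\sum_{J'\text{ live child of }J}\big(F_{k-1}(J')+\theta_k(J')\Delta_k(J')\big)-1/T.\tag{3}$$

*Here all but at most $2\gamma m$ of the 1-listed children are* regular, *meaning that*

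$$\theta_k(J')=(1-4\gamma)e^{-\lambda_k(J')},\qquad\lambda_k(J')\ge0,\qquad\sum_k\lambda_k(J')\le b\log\Lambda.$$

*For the other live children, $\theta_k=0$.*

*Proof.* Condition on the partitions, priorities, forest and tables of the lower level. This fixes the flows in Rule 2 and leaves the marks at that level independent. A flow has mass at most $m$ in total and at most $\Lambda^4$ per cluster. Bernstein's inequality gives

$$|\widehat\varphi(E_{k,j})-\varphi(E_{k,j})|\le\Lambda^{-10}m\tag{4}$$

except with probability $2e^{-\Lambda^6/3}$. There are at most $e^{\Lambda^3}$ guesses and polynomially many items. So we may assume (4) for all these flows, and also for the route $z$ of live children of each live node. Every proposal is then at most $\langle\varphi,F_k\rangle$ for some flow $\varphi$. This proves the first assertion.

For $1\le k\le K+1$, let $\varphi_k$ be the flow chosen when the guess consists of the true statistics of $z$. The feasible sets contain $z$ and decrease with $k$, and $\varphi_{k+1}(E_{k,j})=z(E_{k,j})=:n_{k,j}$. When $n_{k,j}>0$, put $u_{k,j}=\log(n_{k,j}/\varphi_k(E_{k,j}))$.

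On flows, $\Psi_E$ ranges over an interval of length $O(m\log m)$, because $|E|\le m^{5\beta}$. By convexity, $u-1+e^{-u}\ge(1-e^{-\gamma})(u-\gamma)_+$. Summing Fact 2 over $k$ therefore gives

$$\sum_{k,j}n_{k,j}(u_{k,j}-\gamma)_+=O(m\log\Lambda).\tag{5}$$

For a child in $E_{k,j}$, set $\lambda_k=2\lceil30/\gamma\rceil(u_{k,j}-\gamma)_+$. Set $\lambda_k=0$ if $\Delta_k=0$. By (5), for a large enough constant $b$, at most $\gamma m$ listed children have $\sum_k\lambda_k>b\log\Lambda$. Only $o(m)$ children ever lie in a bin with $n_{k,j}<\Lambda^{-4}m$. Declare all remaining listed children regular.

Now average the Rule 2 proposal for $\varphi_k$ and the Rule 1 proposal for $z$, with weights $1-\gamma$ and $\gamma$. Both proposals contain the term $\langle z,F_{k-1}\rangle$. Consider a bin with $n_{k,j}\ge\Lambda^{-4}m$, and use (4).

- If $u_{k,j}\le\log\Lambda$, Rule 2 contributes at least a fraction $(1-\gamma)^3e^{-u_{k,j}}$ of the total increment of $z$ in the bin.
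- If $u_{k,j}>\log\Lambda$, Rule 1 contributes at least a fraction $\gamma(1-\gamma)p/2\ge1/m$, and $\lambda_k\ge\log m$.

In both cases the fraction is at least $(1-4\gamma)e^{-\lambda_k}$. This gives (3). Capping is harmless because the right side of (3) is at most $|J|$. □

Inequality (3) has a useful interpretation. Fix all the randomness introduced so far, and give each surviving index $t$ a *token* with initial label 1. When it moves from level $h$ to level $h+1$, a token with label $k$ keeps its label with probability $\theta_k(J_h(t))$. Otherwise its label increases by one. For $k>K$, take $\lambda_k=0$. Induction on the level gives, for $k\le K$,

$$F_k(J)\ge\sum_{t\in J\text{ surviving}}w(c_t)\Pr[\text{label of }t\text{ at }J\text{ is}\le k]-\mathrm{err}(J),\tag{6}$$

where the errors at the roots sum to at most 1. The inequality remains valid if labels are increased. It therefore suffices to bring the tokens to the roots with labels at most $K$.

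### D. A Weak Estimator

**Lemma 3** (Polylogarithmic approximation). *For all $C,\kappa\ge1$ and $\epsilon>0$ there is $\mu\ge1$ with the following property. For large $T$, an algorithm queries each site with probability at most $T^{-1+\epsilon}$, and its query set does not depend on $P$ or $w$. For any fixed timed chain of weight $W$, with probability at least $3/4$,*

$$(\log T)^{-\mu}(W-T/\sigma_T)\le\text{output}\le\mathrm{OPT}.$$

*Proof.* Use Rules 1 and 2, computing only the entries that are needed. A site is queried only if fewer than $K$ of its clusters at levels $0,\dots,D-1$ are unmarked. This has probability at most $2^Dp^{D-K}\le T^{-1+O(\sqrt\gamma)}$, which suffices for small $\gamma$.

Assume $W>T/\sigma_T$, since otherwise the lower bound is trivial. With everything else fixed, each step of a uniform descent selects a listed but irregular child with probability at most $3\gamma$. By Azuma's inequality and Lemma 1(c), with probability $1-o(1)$, all but $Te^{-\Omega(D)}$ surviving indices have at most $38\gamma D$ irregular nodes. Both $Te^{-\Omega(D)}$ and $L_D$ are $o(T/\sigma_T)$. By Lemma 1(a), the remaining surviving indices carry weight at least $W/2$ with probability $1-o(1)$.

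Fix one of them. Call the delay at an irregular node *free*. At a regular node, first impose a free delay with probability $4\gamma$. If none is imposed, delay the token with probability $1-e^{-\lambda_k}$. With probability at least $1/2$, there are at most $46\gamma D$ free delays. Condition on their positions.

Define the token's *offset* as its label minus one minus the free delays so far. At step $h$, offset $v$ is kept with probability $e^{-\lambda'_{h,v}}$ and otherwise increases by one, where $\sum_v\lambda'_{h,v}\le b\log\Lambda$. Some $v\le\gamma D$ therefore has $\sum_h\lambda'_{h,v}\le(b/\gamma)\log\Lambda$.

Realize the process with an independent coin for each pair of a step and an offset. If all coins at offset $v$ succeed, the token never passes $v$. Its final label is then at most $1+47\gamma D\le K$. By (6), the output is at least $\Lambda^{-b/\gamma}W/4-1$, which proves the lemma. □

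### E. Main Algorithm

We now use the weak estimator to let tokens jump over many levels at once. Let $\mu$ be given by Lemma 3 for the parameters $(8\beta,\kappa,\gamma/2)$. Choose a constant integer $q$ with

$$b\Big(1-\frac1{28\mu}\Big)^{q/2}\le\frac\gamma5.\tag{7}$$

Neither $b$ nor $\mu$ depends on $q$. Choose integers $\ell_0,\dots,\ell_{q+1}$ with $\ell_{j+1}=\ell_j^3$ such that $D=\ell_{q+1}$ lies in its permitted range. This is possible for large $T$, and $\ell_0=\Lambda^{\Omega(1)}$.

**Rule 3.** Let $\ell\in\{\ell_1,\dots,\ell_q\}$, let $h$ be a multiple of $\ell$, and let $e=(x,y,Q)$ have level $h+\ell$. Put $M=m^\ell$ and $G=F_{k-\ell}$. For $x'\le y'$, let $\Phi(x',y')$ be the largest sum of $G$ over a possibly empty sequence of level-$h$ items between $x'$ and $y'$ with clusters in $Q$. Let $\mathcal G$ be the set of multiples of $L_h/M$ in $[0,ML_h]$.

For each $Y\in\mathcal G$ with $Y\le\Phi(x,y)$, form the following chain instance.

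- The elements are the pairs $(e',g)$, with $e'=(x',y',Q')$ in the $\ell$-menu of $e$ and $g\in\mathcal G$, such that $g\le\Phi(x,x')$ and $g+G(e')+\Phi(y',y)\ge Y$.
- $(e',g)<(e'',g'')$ if $y'\le x''$ and $g''\le g+G(e')+\Phi(y',x'')$. Concatenating sequences shows that this relation is transitive.
- The element $(e',g)$ has weight $(F_k(e')-G(e'))/L_h$ and site $Q'$.
- The sites are the level-$h$ clusters in $Q$ of size at least $M^{-\beta}|Q|$. Their distances are those between fixed representatives, divided by $L_h$.

There are at most $M^{8\beta}$ elements and sites. Run the weak estimator $\Lambda^2$ times independently with horizon $M$, and propose $Y$ plus $L_h$ times the median output. For each pair $(Q,\ell)$, use fresh coins, and share the query sets among all $e$, $k$ and $Y$.

Rule 3 reads stage $k-\ell$ on all level-$h$ subclusters. It reads stage $k$ on any given one with probability at most $\Lambda^2M^{-1+\gamma/2}\le M^{-1+\gamma}$. The proof of Lemma 2 is unaffected, since the tables at a level remain independent of the marks at that level.

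**Lemma 4** (Jump). *With probability $1-o(1)$, Rule 3 preserves $F_k\le\mathrm{val}$, and every live node $J$ to which it applies satisfies*

$$F_k(J)\ge\sum_{J'}\Big(F_{k-\ell}(J')+\ell^{-2\mu}\,\mathbf 1[J'\text{ is }\ell\text{-listed}]\,(F_k-F_{k-\ell})(J')\Big)-\frac{3|J|}{\sigma_M},\tag{8}$$

*where $J'$ ranges over the live level-$h$ descendants of $J$.*

*Proof.* Take a chain of weight $W'$ in the auxiliary instance, and fill its gaps with sequences attaining $\Phi$. The defining inequalities telescope, so the resulting sequence has $G$-sum at least $Y$. Replacing $G$ by $F_k$ on the items of the chain gives $\mathrm{val}(e)\ge Y+L_hW'$. Each median satisfies the conclusion of Lemma 3 except with probability $e^{-\Omega(\Lambda^2)}$. A union bound proves the first assertion.

For (8), round each $G(J')$ down to $\mathcal G$ and let $Y$ be the sum. The total rounding loss is at most $L_h$. Pair each listed $J'$ with the sum of the rounded values of all earlier live descendants. These pairs form a chain.

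Give $J'$ the time $1+\lfloor(\min J'-\min J)/L_h\rfloor$. These times are distinct and at most $M$. By (1) and the bound on cluster diameters, the chain satisfies (1) with additive slack $2\Lambda^3+2\kappa+1\le\sigma_M$. Thus it is a timed chain with horizon $M$. Apply Lemma 3 and use $\log M\le\ell^2$. □

The coordinate $g$ in Rule 3 is essential. It preserves everything already certified, so the weak approximation factor applies only to the increment.

We modify the token process accordingly. A *scale-$j$ block* consists of the steps between levels $i\ell_j$ and $(i+1)\ell_j$, for an integer $i$. For $1\le j\le q$, a scale-$j$ block starting at level $h$ is *open for $t$* if $J_h(t)$ is $\ell_j$-listed. A step is *poor* if its lower node is irregular or if it lies in fewer than $q/2$ open blocks. Set $\theta_k=0$ at poor steps, which only increases labels.

A token crosses a scale-0 block step by step. At a scale-$j$ block with $1\le j\le q$, it attempts a jump with probability $\gamma/q$, and otherwise crosses the sub-blocks in turn. An attempt succeeds with probability $\ell_j^{-2\mu}$ if the block is open, and never succeeds if it is not. Success keeps the label, and failure adds $\ell_j$.

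By (8), attempting a jump preserves (6) up to the error in (8). The attempt probability is the same for all tokens, so the mixture also preserves (6). The errors at the roots now total $o(T)$, because $\sigma_M/D\to\infty$ at every scale.

**Lemma 5** (Almost all tokens arrive). *A token with $n_{poor}$ poor steps has final label above $K$ with probability at most $2n_{poor}/K+O(\sqrt\gamma)+o(1)$.*

*Proof.* Sample in advance the outcome of each block (no attempt, success or failure) and the delays of probability $4\gamma$. The following delays are now free: those at poor steps, those of probability $4\gamma$, and those of failed jumps. Delays nested inside a failed block are not counted again. The expected total free delay is at most $n_{poor}+5\gamma D$.

After a successful jump, add the free delays inside the block anyway. Condition on the set of failed blocks and on the delays of probability $4\gamma$, and define offsets as before. The offset process has these properties.

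- It is stochastically monotone in its starting value.
- It increases by at most $\ell_j$ in a scale-$j$ block.
- A failed block leaves it unchanged.
- An open scale-$j$ block leaves it unchanged with probability at least $(\gamma/q)\ell_j^{-2\mu}$.

Set $\omega_0=0$ and $\omega_{j+1}=\ell_j^2(\omega_j+1)$. Then $\omega_{j+1}/\ell_{j+1}=\omega_j/\ell_j+1/\ell_j$, so $\omega_{q+1}=o(D)$. For a scale-$j$ block $B$, define

$$a_B(v)=-\log\Pr[\text{exit offset}\le v+\omega_j\mid\text{entry offset }v],\qquad\alpha(B)=\sum_{v\ge0}a_B(v).$$

At scale 0, $\alpha(B)$ is at most $b\log\Lambda$ times the number of steps of $B$ that are not poor.

*Recursion.* Let $B$ have scale $j+1$, put $R=\ell_j$, and let $B_0,\dots,B_{R^2-1}$ be its sub-blocks. For $0\le r<R$, *track $r$* has offset $v+rR+i\omega_j$ at the entrance of $B_i$. Put

$$P_r=\exp\Big(-\sum_ia_{B_i}(v+rR+i\omega_j)\Big),\qquad\bar a(v)=-\frac1R\sum_r\log P_r.$$

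Then $\sum_v\bar a(v)\le\sum_i\alpha(B_i)$.

A token entering $B_i$ at or below track $r$ stays there with probability at least the $i$-th factor of $P_r$. It certainly exits at or below the next track. It is therefore dominated by a process that moves from track $r$ to track $r+1$ exactly when an independent coin indexed by $(i,r)$ fails. That process passes all $R$ tracks only if every track has a failed coin. A jump over $B$ itself leaves the offset unchanged. Using the arithmetic–geometric mean inequality twice, we obtain

$$\Pr[\text{exit offset}>v+\omega_{j+1}]\le\prod_r(1-P_r)\le(1-e^{-\bar a(v)})^R.\tag{9}$$

Since $1-(1-u)^R\ge Ru/(1+(R-1)u)$ for $u\in[0,1]$,

$$a_B(v)\le\psi(\bar a(v)),\qquad\psi(a):=\log\big(1+(e^a-1)/R\big)\le a.$$

In particular, $\alpha(B)\le\sum_i\alpha(B_i)$.

*Contraction.* If $B$ is open, then also $a_B(v)\le\log(q/\gamma)+6\mu\log R\le7\mu\log R$. Let $a_0=14\mu\log R$. For $\bar a(v)\ge a_0$, this gives $a_B(v)\le\bar a(v)/2$. For $\bar a(v)\le a_0$, use the convexity of $\psi$ together with $\psi(0)=0$ and

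$$\psi(a_0)\le a_0-\log(R/2)\le\Big(1-\frac1{28\mu}\Big)a_0.$$

Combining the two cases, every open block satisfies

$$\alpha(B)\le\Big(1-\frac1{28\mu}\Big)\sum_i\alpha(B_i).$$

*Conclusion.* Every step that is not poor lies in at least $q/2$ open blocks. By (7), the single block of scale $q+1$ has $\sum_v\bar a(v)\le(\gamma D/5)\log\Lambda$. So some $v\le\gamma D$ has $\bar a(v)\le\frac15\log\Lambda$. For this block, $R=D^{1/3}=\Lambda^{1/3-o(1)}$, and (9) is at most $\exp(-R\Lambda^{-1/5})=o(1)$.

By monotonicity, the final offset is at most $\gamma D+o(D)$ with probability $1-o(1)$. In that case, the label exceeds $K$ only if the free delay exceeds $K/2$. Markov's inequality finishes the proof. □

The complete procedure is Algorithm 1.

---

**Algorithm 1** Staged Chain Estimation

**Input:** a chain instance, a horizon $T$, and constants $C,\kappa,\gamma$

1. Draw the clusters, marks, priorities and query sets for Rule 3.
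2. Require stage $K$ on every level-$D$ cluster.
3. Pass the requirements of Rules 1–3 down the hierarchy.
4. Query the level-0 clusters on which a positive stage is required.
5. Compute the required tables from the bottom up.
6. Return the largest sum of $F_K$ over an ordered sequence of level-$D$ items.

---

**Theorem 1** (Chain estimation). *Fix $C,\kappa\ge1$ and $\epsilon>0$. For small enough $\gamma$, large enough $T$ and $|P|,|V|\le T^C$, Algorithm 1 queries each site with probability at most $T^{-1+\epsilon}$. Its query set does not depend on $P$ or $w$. For any fixed timed chain of weight $W$, with probability at least $3/4$,*

$$W-\epsilon T\le\text{output}\le\mathrm{OPT}.$$

*Proof.* If a site is queried, its $D$ levels decompose into fewer than $K$ steps that lower the stage, steps through marked clusters, and jumps through the query sets of Rule 3. There are at most $(q+2)^D$ decompositions. Given the partitions, each occurs with probability at most $m^{-(1-\gamma)(D-K)}$. The total is at most $T^{-1+O(\sqrt\gamma)}$.

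Lemmas 2 and 4 give the upper bound on the output. By Lemma 1(b) with $\ell=1$ and by Lemma 2, the expected number of pairs of a token and an irregular step is $O(\gamma)TD$. At each scale, Lemma 1(b) gives the same bound for steps in blocks that are not open. A regular poor step lies in more than $q/2$ such blocks. Hence the expected sum of $n_{poor}$ over all tokens is $O(\gamma)TD$.

By Lemmas 1(a) and 5, the expected weight lost in (6) is $O(\sqrt\gamma)T+o(T)$. Apply Markov's inequality and take $\gamma$ small. □

### F. From Chains to Controllers

**Theorem 2** (Optimal times in arbitrary geometry). *Under the assumptions of Section IV-B, fix $\epsilon\in(0,1)$. Let $V$ be any set of $N$ safe states and let $T\ge1$ be an integer. Using*

$$O_{\kappa,\epsilon}\big(N^\epsilon(1+N/T)\log(2/\delta)\big)$$

*probes, one can compute estimates $\hat\tau$ on $V\times V$ such that, with probability at least $1-\delta$,*

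- *$\tau\le\hat\tau$ for all pairs, and*
- *$\hat\tau\le\tau+\epsilon T$ for all pairs joined by an optimal trajectory inside $V$ of duration at most $T$.*

*Proof.* An optimal trajectory repeats no state, so we may assume $T\le N$. If $T\le N^\epsilon$ or $T$ is bounded, probe all of $V$. Otherwise $N\le T^{1/\epsilon}$.

Set $\hat\tau(s,s)=0$. For $s\ne s'$ and each $T'\le T$ with $\varrho(s,s')\le\kappa T'$, form a chain instance. Its elements are the triples $(t,u,u')\in\{1,\dots,T'\}\times V^2$ with

$$\varrho(s,u)\le\kappa(t-1),\qquad\varrho(u,u')\le\kappa,\qquad\varrho(u',s')\le\kappa(T'-t).$$

Put $(t,u,u')<(t',v,v')$ if $t<t'$ and $\varrho(u',v)\le\kappa(t'-t-1)$. The triangle inequality gives transitivity. The element $(t,u,u')$ has site $u$. Its weight is 1 if some action takes $u$ to $u'$, and 0 otherwise.

Given a chain of weight $W$, use its weight-one transitions and connect them by the backup. This shows that $\tau(s,s')\le\kappa T'-(\kappa-1)W$.

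Conversely, an optimal trajectory $(s_t)$ satisfies $|t-t'|\le\varrho(s_t,s_{t'})\le\kappa|t-t'|$. The first inequality holds because the backup cannot shorten it. If the trajectory lies in $V$, then for $T'=\tau(s,s')$ its transitions form a timed chain of weight $T'$.

Run Theorem 1 with horizon $T$ and accuracy $\epsilon/(2\kappa)$ on all these instances, using a common query set. Abort a run, and let it output 0, if that set exceeds ten times the bound on its expected size. Let $\widehat W$ be the median over $O(\log(N/\delta))$ independent runs. By a union bound,

$$\hat\tau(s,s')=\min_{T'}\big(\kappa T'-(\kappa-1)\widehat W\big)$$

has the stated properties, where an empty minimum is $\infty$. □

**Theorem 3** (Safe and PAC time-optimal control). *Suppose in addition that the system has growth $d\ge2$. Let $\mathcal N$ be the least number of $\varrho$-balls of radius $\epsilon T/3$, centered in $S_{init}$, that cover $S_{init}$. Then the problem in Definition 3 can be solved with*

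$$O_{\kappa,d,\epsilon}\big(\mathcal N\,T^{d-1+\epsilon}\log(2/\delta)\big)$$

*probes. For a single initial state, $\mathcal N=1$.*

*Proof.* It suffices to find, from each center, a trajectory within $\epsilon T/3$ of optimal. From any other initial state, the backup reaches a center in at most $\epsilon T/3$ steps, and this increases $t^*$ by at most $\epsilon T/3$.

Fix a center $s_0$. Let $r=\lceil4/\epsilon\rceil$, $g=\lceil T^{1/r}\rceil$ and $T_j=g^{r-j}$, so that $T\le T_0\le2^rT$. Every call to Theorem 2 below uses a small constant accuracy $\epsilon'$.

First apply Theorem 2 with horizon $T$ to the ball of radius $\kappa T$ about $s_0$. Choose a target state $s'$ minimizing $\hat\tau(s_0,s')$. Then $\tau(s_0,s')\le t^*(s_0)+\epsilon'T\le2T_0$.

We refine this pair in $r$ rounds. After round $j$, there is a sequence of at most $(2g)^j$ legs from $s_0$ to $s'$, each with optimal time at most $2T_j$. For each leg $(u,v)$, apply Theorem 2 with horizon $T_{j+1}$ to the ball of radius $2\kappa T_j$ about $u$. Among subdivisions into at most $2g$ legs, each with $\hat\tau\le2T_{j+1}$, choose one of least total estimate.

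Cutting an optimal trajectory into pieces of duration at most $T_{j+1}$ shows that this total is at most $\tau(u,v)+2\epsilon'T_j$. The error over all rounds, including the choice of $s'$, is at most $2^{2r+2}\epsilon'T$. This is at most $\epsilon T/3$ for small $\epsilon'$.

After the last round there are $O(T)$ legs, each with optimal time at most 2. Probe the ball of radius $2\kappa$ about the start of each leg to find its actions.

There are $O(T)$ calls to Theorem 2 in total, and we divide the failure probability $\delta$ equally among them. Up to a factor $\log(2T/\delta)$, round $j+1$ costs

$$O\big((T/T_j)\cdot T^{d\epsilon'}\cdot gT_j^{d-1}\big)=O\big(T^{d-1+1/r+d\epsilon'}\big),$$

where we used $d\ge2$. Taking $\epsilon'\le\epsilon/(4d)$ gives the claimed bound.

If any step of the construction fails, output a backup path. The controller uses only backup moves and observed transitions between safe states, so it is safe for every outcome of training. □

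## VI. Lower Bounds and Case Studies

### A. Lower Bounds

**Theorem 4.** *Let $\kappa=3$ and $\delta=1/3$, and let $T$ be large.*

*(a) For each integer $d\ge2$ and $\epsilon\le1/(32d)$, solving the problem in Definition 3 for systems of growth $d$ with one initial state requires $\Omega_d(T^{d-1})$ probes. A deterministic learner with a deterministic controller requires $\Omega_d(T^d)$ probes.*

*(b) For $\epsilon\le1/5$ and every $N\ge T$, there is a backup graph with $\Theta(N)$ states on which the estimation task of Theorem 2 requires $\Omega(N/T)$ probes. A deterministic learner requires $\Omega(N)$ probes.*

*Proof.* (a) Take the grid $\{0,\dots,T\}\times\{0,\dots,\lfloor T/(8d)\rfloor\}^{d-1}$, with unit moves as the backup. The start is the origin, and the target is the face with first coordinate $T$. There are $B\ge(T/(8d))^{d-1}$ *lanes* parallel to the first axis.

One further action, *dash*, advances two cells along the lane at a *fast* state, stopping at the target. At any other state it does nothing. Without a successful dash, arrival takes at least $T$ steps. Each unsuccessful dash adds one step to the gap $t^\pi-t^*$.

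Make one uniformly random lane fast. Then $t^*\le5T/8+1$. A controller with gap at most $\epsilon T$ must dash successfully within its first $\epsilon T+1$ attempts. Until the fast lane is found, all observations agree with those of the system with no fast states. With $n$ probes, the success probability is therefore at most $(n+\epsilon T+1)/B$. This gives $n=\Omega_d(T^{d-1})$.

Run a deterministic learner and its controller on the system with no fast states. Record the probed states and the first $\lfloor\epsilon T\rfloor+1$ dash attempts. If $n+\epsilon T+1\le BT/10$, some lane contains at most $T/10$ recorded states. Make its other states fast, so that $t^*\le3T/4$. The recorded behavior is unchanged. The controller either takes at least $T$ steps or wastes more than $\epsilon T$ steps, and so it fails.

(b) Join two states by $B=\lceil N/T\rceil$ internally disjoint lanes of length $T$, with the same dash action. With no fast states, the optimal time is $T$. With one fast lane, it is $\lceil T/2\rceil$. Distinguishing these cases with probability $2/3$ needs at least $B/3$ probes.

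A deterministic learner making at most $BT/10$ probes on the first system leaves some lane with at most $T/10$ probed states. Making its other states fast lowers the optimal time below $3T/4$ without changing any observation. □

### B. Case Study: A Planar Rescue Robot

The planar system of Section IV-A has growth 2 for every obstacle layout, because obstacles can only shrink backup balls. For a given start, take $T=\varrho(s_0,S_{target})$. This value is known and lies between $t^*$ and $\kappa t^*$. Theorem 3 then gives, for each fixed $\epsilon$ and $\delta$, a safe controller with reaching time at most $(1+\epsilon)t^*$ from $(t^*)^{1+o(1)}$ probes. By Theorem 4, a deterministic guarantee requires order $(t^*)^2$ probes in the worst case.

### C. Case Study: Layered Dynamic Programs

Theorem 1 also applies to problems with no reversible backup. Consider any known layered directed graph with $T$ layers, polynomially many edges and hidden edge rewards in $[0,1]$. Order the edges that lie on source-to-sink paths by reachability, and take the layers as sites on a line. Every such path is a timed chain. Hence the best total reward can be estimated within $\epsilon T$ by reading $T^{o(1)}$ layers.

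In particular, the distance of a word from the language of an oblivious read-once branching program of polynomial width can be estimated within $\epsilon T$ from $T^{o(1)}$ letters. Newman's testing theorem [10] treats constant width.

## VII. Conclusion

For finite deterministic systems with a simulator and a backup of bounded slowdown, a PAC estimate of the optimal reaching time saves a factor of the horizon over exhaustive sampling, up to $N^{o(1)}$, in every geometry. Under growth $d\ge2$, a safe controller for a given start needs $T^{d-1+o(1)}$ probes rather than $T^d$. In the worst case, deterministic learners can obtain neither saving.

The algorithm is not practical as it stands. It enumerates routes and guesses, and its asymptotic regime begins at very large horizons. Efficient computation, the true size of the subpolynomial overhead, and stochastic dynamics are not addressed here.
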